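\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}
\newtheorem*{Thm*}{Theorem}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Flocking Thresholds for the\\ Noiseless Cucker--Smale Game in the Mean Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when agents flock in the noiseless Cucker--Smale mean field game, in which each agent controls its acceleration and pays for its misalignment with the others. The communication rate $\psi$ is positive and nonincreasing, and it satisfies a mild derivative bound. With a positive discount rate, all finite-cost Nash equilibria with square-integrable initial data flock if and only if $\int_0^\infty\psi(r)\,\d r=\infty$. Without discounting, the criterion is $\int_0^\infty r\psi(r)\,\d r=\infty$. Flocking means that almost every pair of agents stays at a bounded distance while their velocities align. For $\psi(r)=\kappa(1+r^2)^{-\rho}$, the critical exponent is therefore $1/2$ in the first case and $1$ in the second. The same criteria hold for the minimizers of the associated mean field control problem, and for the finite-cost open-loop equilibria of the $N$-player games, where alignment is exponentially fast. The proofs need no monotonicity, smallness or uniqueness.
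\end{abstract}

\section{Introduction}

Mean field games (MFGs), due to Lasry \& Lions \cite{LL} and Huang, Malham\'e, \& Caines \cite{HMC}, allow one to derive collective motion from individual optimization. An early example is flocking. Cucker \& Smale \cite{CS} prescribe the acceleration of each bird. Nourian, Caines, \& Malham\'e \cite{NCM1,NCM2} let each bird choose it, and a variant of their model is a running example in Carmona \& Delarue \cite{CD}. The basic question about such a game is whether its equilibria flock.

H\"ofer \& Soner \cite{HS} prove in great generality that minimizers of a \emph{mean field control} (MFC) problem are equilibria of a potential game. They propose this as a way to build games that behave like a given dynamical system, and flocking is one of their two main illustrations. There the resemblance is formal: if the value function is smooth, then the optimal dynamics have the shape of the Cucker--Smale equations. We determine exactly when the noiseless game flocks. Under any positive discount rate it has the threshold of the dynamical system. Without discounting, it flocks under strictly weaker communication.

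\subsection{The Flocking Game and Main Results}

Given a nonincreasing \emph{communication rate} $\psi>0$, the Cucker--Smale system in $\R^n$ is
$$
\dot x^i=v^i,\qquad \dot v^i=\frac1N\sum_{j=1}^N\psi(|x^i-x^j|)(v^j-v^i),\qquad i=1,\ldots,N.
$$
It flocks from all initial conditions exactly when $\int_0^\infty\psi=\infty$, see \cite{CS,HL}. The acceleration is $-\nabla_v\delta_\mu F$, evaluated at the empirical measure, where
\begin{equation}\label{eq:F}
F(\mu):=\frac14\iint\psi(|x-y|)\,|v-w|^2\,\mu(\d x,\d v)\,\mu(\d y,\d w).
\end{equation}

Fix a discount rate $\beta\ge0$. For a random path $X$ with given initial law, set $\mu_t:=\mathcal L(X_t,\dot X_t)$. The MFC problem is to minimize
\begin{equation}\label{eq:J}
J(X):=\int_0^\infty e^{-\beta t}\Big(\frac12\E|\ddot X_t|^2+F(\mu_t)\Big)\d t.
\end{equation}
In the associated game, an agent takes the flow $\mu=(\mu_t)_{t\geq0}$ as given and minimizes\footnote{The running cost is $\frac12|a|^2+\delta_\mu F$, as in the general formula of \cite{HS}. The display in \cite[Section 6.4]{HS} carries an additional gradient.}
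\begin{equation}\label{eq:Jg}
J_g(x,\mu):=\int_0^\infty e^{-\beta t}\Big(\frac12|\ddot x_t|^2+\frac12\int\psi(|x_t-y|)\,|\dot x_t-w|^2\,\mu_t(\d y,\d w)\Big)\d t.
\end{equation}
For $\beta>0$, this is the model of \cite[Section 6.4]{HS} with zero volatility. We say that $X$ \emph{flocks} if, for an independent copy $X'$,
\begin{equation}\label{eq:flock}
\sup_{t\ge0}|X_t-X'_t|<\infty\quad\text{and}\quad\lim_{t\to\infty}|\dot X_t-\dot X'_t|=0,\qquad\text{a.s.}
\end{equation}
For finitely many agents this is the classical definition. For a continuum, the bound on the distance may depend on the pair.

\begin{Thm*}
Let $\psi$ be positive, nonincreasing and $C^1$, with $\psi'(0)=0$ and $(1+r)\psi'(r)/\psi(r)$ bounded. All finite-cost Nash equilibria with square-integrable initial data flock if and only if
$$
\int_0^\infty\psi(r)\,\d r=\infty\quad\text{when }\beta>0,
\qquad\qquad
\int_0^\infty r\,\psi(r)\,\d r=\infty\quad\text{when }\beta=0.
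$$
This equivalence holds for the MFG, for the open-loop $N$-player games, and for the MFC minimizers.
\end{Thm*}

Theorems \ref{thm:main} and \ref{thm:estimates} give the precise statements. They include bounds on the spread of the flock that are independent of the equilibrium, of the dimension, and of $N$.

The difficulty is visible in the optimality condition. With $V=\dot X$, it reads
\begin{equation}\label{eq:intro-EL}
\ddot V_t-\beta\dot V_t=\E'\big[\psi(X_t-X'_t)(V_t-V'_t)\big]
+\frac12\int_t^\infty e^{-\beta(s-t)}\,\E'\big[\nabla\psi(X_s-X'_s)\,|V_s-V'_s|^2\big]\,\d s,
\end{equation}
where $\E'$ averages over $X'$. The last term has no counterpart in the dynamical system. It appears because an agent can lower its cost by moving \emph{away} from those who fly differently. This repulsion anticipates the future and is quadratic in the velocities, so it can dominate the alignment force. The maximum principle for velocities, which underlies the classical kinetic theory, no longer applies.

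Our proof has three ingredients. First, a change of time shows that the velocity variance decreases along every equilibrium. Its loss bounds the repulsion in $L^1(\d t\otimes\d\P)$. Second, we measure alignment by the mean distance to the \emph{geometric median} of the velocities. This quantity tolerates an $L^1$ forcing, and its dissipation is linear in the velocities, so that it controls distances traveled. For $\beta>0$ we then conclude by following the quarter of the population that has traveled farthest. Third, for $\beta=0$, a dilation in space gives a virial identity, which produces the weight $r\psi(r)$.

\subsection{Context and Earlier Results}

The integral criterion for the dynamical system is due to Ha \& Liu \cite{HL}. Flocking for the kinetic equation with compactly supported data is proved in \cite{HT,HL,CFRT}, and \cite{M} is a recent study of unbounded supports.

For flocking games, \cite{NCM1,NCM2} and \cite{CD} solve the linear quadratic case of constant $\psi$, and \cite{NCM2} derives perturbation equations around it. A spatially homogeneous model is analyzed in \cite{GBT}, and flocks are computed numerically in \cite{Per}. Bardi \& Cardaliaguet \cite{BC} obtain the kinetic Cucker--Smale equation in a limit of large discount and cheap control. Santambrogio \& Shim \cite{SS} study a finite-horizon variant with controlled velocities, and \cite{MPS} treats pairwise interactions with a free final time. To our knowledge, flocking of Nash equilibria has not been proved for any rate $\psi$ that vanishes at infinity.

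The closest long-time result is that of H\"ofer \cite{H}. For discounted potential MFGs on the torus, he shows by a Lyapunov method that all limit points of equilibria are stationary. In our problem the state space is unbounded and the interaction fades with distance, so the main issue is whether the population stays together.

The change of time behind our energy identity is the one that Serra \& Tilli \cite{ST1,ST2} apply to minimizers of De Giorgi's weighted functionals. We use it for a position-dependent dissipation and for all critical populations with finite second moments. The functional that tracks the farthest quarter is the conditional value-at-risk, in the form given by Rockafellar \& Uryasev \cite{RU}.

\medskip
Section \ref{sec:setting} fixes the notation and Section \ref{sec:main} states the results. They are proved in Section \ref{sec:proof}, using the examples of Section \ref{sec:examples} and the identities of Section \ref{sec:identities}. Section \ref{sec:discussion} discusses special cases and limitations. Appendix \ref{app:existence} shows that equilibria exist.

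\section{Notation and Setting}\label{sec:setting}

The dimension $n\ge1$ and the discount rate $\beta\ge0$ are fixed. The following holds throughout.

\begin{Asm}\label{asm:psi}
The function $\psi:[0,\infty)\to(0,\infty)$ is nonincreasing and $C^1$, with $\psi'(0)=0$. There is $L\ge0$ such that $(1+r)|\psi'(r)|\le L\psi(r)$ for all $r\ge0$.
\end{Asm}

For $z\in\R^n$ we write $\psi(z):=\psi(|z|)$. This is an even $C^1$ function with $|\nabla\psi|\le L\psi$ and $|z\cdot\nabla\psi(z)|\le L\psi(z)$. For $r\in[0,\infty]$, set
$$
\Psi_\beta(r):=\int_0^r\psi(s)\,\d s\quad\text{if }\beta>0,\qquad\qquad\Psi_0(r):=\int_0^rs\,\psi(s)\,\d s.
$$
The letter $C$ denotes constants that depend only on $\beta$, $\psi(0)$ and $L$.

The path space is $\Gamma:=H^2_{\mathrm{loc}}([0,\infty);\R^n)$. We regard it as a Borel subset of the Polish space $C^1([0,\infty);\R^n)$. A \emph{population} is a $\Gamma$-valued random variable $X$ such that $(X_0,\dot X_0)$ is square integrable. We write
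$$
V:=\dot X,\qquad\alpha:=\ddot X,\qquad\mu_t:=\mathcal L(X_t,V_t),\qquad\fs^2:=\E|X_0-\E X_0|^2+\E|V_0-\E V_0|^2.
$$
Agents with the same initial state may follow different paths. A prime on a random quantity denotes an independent copy on the product space, and $\E'$ integrates over this copy only. The relative position and velocity of a pair are
$$
Z:=X-X',\qquad U:=V-V'.
$$
Finally, let $\ell(t,x,v):=\frac12\int\psi(x-y)|v-w|^2\mu_t(\d y,\d w)$. Its gradients in $v$ and $x$ along the population are
$$
b_t:=\E'[\psi(Z_t)U_t],\qquad q_t:=\tfrac12\E'[\nabla\psi(Z_t)|U_t|^2].
$$

\section{Main Result}\label{sec:main}

\subsection{The Mean Field Control Problem}

A population is \emph{admissible} if $J(X)<\infty$. It is a \emph{minimizer} if it minimizes $J$ among all populations with the same initial law $\mu_0$, on any probability space. For an admissible population and any $T<\infty$,
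\begin{equation}\label{eq:M}
M_T:=\sup_{t\le T}\,(|X_t|+|V_t|)\in L^2(\P).
\end{equation}

\subsection{The Potential Games}

\begin{Def}\label{def:eq}\rm
An admissible population $X$ is an \emph{MFG equilibrium} if, almost surely, $X$ minimizes $J_g(\cdot,\mu)$ over all $x\in\Gamma$ with $(x_0,\dot x_0)=(X_0,V_0)$.

A tuple $(x^1,\ldots,x^N)\in\Gamma^N$ is an \emph{$N$-player equilibrium} if, for each $i$, the cost
$$
J^i(x):=\int_0^\infty e^{-\beta t}\Big(\frac12|\ddot x_t|^2+\frac1{2N}\sum_{j\ne i}\psi(x_t-x^j_t)|\dot x_t-\dot x^j_t|^2\Big)\d t
$$
is finite at $x^i$ and is minimal there among paths with the same initial position and velocity. We identify the tuple with the population $X=x^\iota$, where $\iota$ is uniform on $\{1,\ldots,N\}$.
\end{Def}

Proposition \ref{prop:existence} shows that minimizers and equilibria exist for all initial data, and that minimizers are MFG equilibria. Our estimates use only the first-order condition.

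\begin{Def}\rm
An admissible population is \emph{critical} if, almost surely,
\begin{equation}\label{eq:EL}
\int_0^\infty e^{-\beta t}\big(\alpha_t\cdot\ddot\xi_t+b_t\cdot\dot\xi_t+q_t\cdot\xi_t\big)\,\d t=0,\qquad\forall\,\xi\in C_c^\infty((0,\infty);\R^n).
\end{equation}
\end{Def}

\begin{Lem}\label{lem:critical}
MFG equilibria and $N$-player equilibria are critical.
\end{Lem}

\begin{proof}
By \eqref{eq:M} and dominated convergence, $\ell$ and its gradient in $(x,v)$ are continuous in $(t,x,v)$. Hence the integral in \eqref{eq:EL} is the derivative of $J_g(X+\epsilon\xi,\mu)$ at $\epsilon=0$. This settles the first case. In the second case, $J_g(x^i+\epsilon\xi,\mu)$ and $J^i(x^i+\epsilon\xi)$ differ by the self-interaction term, which is $O(\epsilon^2)$.
\end{proof}

\subsection{The Flocking Theorems}

\begin{Thm}\label{thm:main}
Under Assumption \ref{asm:psi}, the following are equivalent.
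\begin{enumerate}[(i)]
\item $\Psi_\beta(\infty)=\infty$.
\item For every $\mu_0\in\sP_2(\R^{2n})$, every MFG equilibrium flocks in the sense of \eqref{eq:flock}.
\item For every $\mu_0\in\sP_2(\R^{2n})$, every minimizer flocks.
\item For every $N$ and all initial data, every $N$-player equilibrium flocks.
\end{enumerate}
\end{Thm}

The sufficiency of (i) is contained in the next result.

\begin{Thm}\label{thm:estimates}
Under Assumption \ref{asm:psi}, every critical population has the following properties.
\begin{enumerate}[(a)]
\item The mean velocity is constant and the velocity variance is nonincreasing.
\item The relative positions satisfy
\begin{align}
\E\,\Psi_\beta\Big(|Z_0|+\int_0^\infty|U_t|\,\d t\Big)&\le C(\fs+\fs^2)&&\text{if }\beta>0,\label{eq:est-disc}\\
\sup_{t\ge0}\ \E\,\Psi_0(|Z_t|)&\le C\fs^2&&\text{if }\beta=0.\label{eq:est-undisc}
\end{align}
\item If $\Psi_\beta(\infty)=\infty$, then there is a deterministic Lipschitz path $y$ such that $X-y$ has finite length almost surely. In particular, $X_t-y_t$ converges. Moreover, $V_t\to\E V_0$ almost surely and in $L^r$ for $1\le r<2$.
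\item If $\sup_t|Z_t|\le\Delta$ almost surely for a constant $\Delta$, then
$$
\E|V_t-\E V_0|^2\le e^{-\lambda t}\,\E|V_0-\E V_0|^2,\qquad\lambda:=\tfrac12\big(\sqrt{\beta^2+4\psi(\Delta)}-\beta\big).
$$
When $\Psi_\beta(\infty)=\infty$, every $N$-player equilibrium admits such a $\Delta$.
\end{enumerate}
\end{Thm}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:estimates}}\label{sec:proof}

Let $X$ be a critical population. We write $A(t):=\E|\alpha_t|^2$ and $F(t):=F(\mu_t)=\frac14\E[\psi(Z_t)|U_t|^2]$.

\subsection{Preliminaries}

With $\ell_t:=\ell(t,X_t,V_t)$, we have
\begin{equation}\label{eq:bq}
|b_t|^2\le2\psi(0)\ell_t,\qquad|q_t|\le L\ell_t,\qquad\E\ell_t=2F(t).
\end{equation}
Hence the repulsion $p_t:=\int_t^\infty e^{-\beta(s-t)}q_s\,\d s$ is well defined, almost surely and in $L^1(\P)$.

\begin{Lem}\label{lem:pontryagin}
The velocity is of class $C^2$, both pathwise and as an $L^1(\P)$-valued map. It satisfies
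\begin{equation}\label{eq:pontryagin}
\ddot V_t-\beta\dot V_t=b_t+p_t,\qquad\E V_t=\E V_0,\qquad t\geq 0.
\end{equation}
\end{Lem}

\begin{proof}
Since $\frac{\d}{\d t}(e^{-\beta t}p)=-e^{-\beta t}q$, equation \eqref{eq:EL} says that the distribution
$$
\frac{\d}{\d t}(e^{-\beta t}\alpha)-e^{-\beta t}b-e^{-\beta t}p
$$
is almost surely constant in time. By admissibility and \eqref{eq:bq}, almost surely $e^{-\beta t}\alpha$ and $e^{-\beta t}b$ belong to $L^2(0,\infty)$, and $e^{-\beta t}p_t\to0$. Testing with translates of a fixed test function toward infinity shows that the constant is zero. The processes $b$ and $p$ are continuous, pathwise and in $L^1(\P)$, and $\alpha_t\in L^2(\P)$ for almost every $t$. This gives the equation and the regularity.

By antisymmetry, $\E b_t=\E q_t=0$. Thus $\E\alpha_t=e^{\beta t}\E\alpha_0$, and admissibility forces $\E\alpha_0=0$.
\end{proof}

Replacing $X_t$ by $X_t-\E X_0-t\,\E V_0$ changes none of $\alpha$, $Z$, $U$. We therefore assume that $\E X_t=\E V_t=0$, and we set
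$$
K(t):=\tfrac12\E|V_t|^2,\qquad I(t):=\tfrac12\E|X_t|^2,\qquad P(t):=\tfrac12\E\,\Psi_0(|Z_t|).
$$
Then $\fs^2=2I(0)+2K(0)$. The following identities are proved in Section \ref{sec:identities}.

\begin{Prop}\label{prop:identities}
The function $K$ is of class $C^1$ and satisfies the energy identity
\begin{equation}\label{eq:energy}
-\dot K(t)=\int_t^\infty e^{-\beta(s-t)}\Big[\big(\tfrac32A+F\big)(s)+\beta(s-t)\big(\tfrac12A+F\big)(s)\Big]\d s.
\end{equation}
If $\beta=0$, then the virial identity
\begin{equation}\label{eq:virial}
\frac{\d^2}{\d t^2}\big(P+4K-\ddot I\,\big)=A+2F+\widetilde F
\end{equation}
holds in the sense of distributions, where $\widetilde F(t):=\frac14\E[Z_t\cdot\nabla\psi(Z_t)|U_t|^2]$ satisfies $|\widetilde F|\le LF$.
\end{Prop}

Part (a) of Theorem \ref{thm:estimates} follows. By \eqref{eq:bq} and \eqref{eq:energy}, the loss of variance controls the repulsion:
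\begin{equation}\label{eq:repulsion}
\E|p_t|\le-2L\dot K(t).
\end{equation}
Integrating \eqref{eq:energy} in time also gives
\begin{equation}\label{eq:total}
\int_0^\infty w(t)\big(\tfrac32A+F\big)(t)\,\d t\le K(0),\qquad w(t):=\int_0^te^{-\beta s}\,\d s.
\end{equation}

\subsection{Dissipation around the Median}

Set
$$
G(t):=\min_{c\in\R^n}\E|V_t-c|,
$$
so that $G(t)\le\sqrt{2K(t)}\le\fs$. Let $c_t$ be the minimizer of least norm. It is Borel in $t$, being the limit as $\epsilon\downarrow0$ of the minimizers of $\E|V_t-c|+\epsilon|c|^2$, which are continuous in $t$. Also $|c_t|\le G(t)+\E|V_t|\le2\fs$. We define
$$
y_t:=\int_0^tc_s\,\d s,\qquad Y_t:=X_t-y_t,\qquad W_t:=V_t-c_t.
$$

Minimality of $c_t$ gives $\big|\E\big[W_t/|W_t|\,;\,W_t\ne0\big]\big|\le\P(W_t=0)$. We can therefore extend $W_t/|W_t|$ by a constant on $\{W_t=0\}$ to a random vector $\theta_t$ with
$$
|\theta_t|\le1,\qquad\E\theta_t=0,\qquad W_t=|W_t|\theta_t,\qquad\theta_t\cdot W_t=|W_t|.
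$$
These relations imply $(\theta_t-\theta'_t)\cdot U_t=(|W_t|+|W'_t|)(1-\theta_t\cdot\theta'_t)$. Symmetrizing, we obtain
\begin{equation}\label{eq:D}
D(t):=\E[\theta_t\cdot b_t]=\E\big[\psi(Z_t)\,|W_t|\,(1-\theta_t\cdot\theta'_t)\big].
\end{equation}
In particular, $0\le D\le2\psi(0)\fs$.

\begin{Lem}\label{lem:median}
We have $\int_0^\infty D(t)\,\d t\le C(\fs+\fs^2)$. Moreover, for any $t\ge0$, $z\in\R^n$ and $R\ge0$,
\begin{equation}\label{eq:lower}
\P(|Y_t-z|\le R)\ge\tfrac58\quad\Rightarrow\quad\E\big[\psi(|Y_t-z|+R)\,|W_t|\big]\le4D(t).
\end{equation}
\end{Lem}

\begin{proof}
Since $\E\theta_t=0$ and $|\theta_t|\le1$, we have $G(s)\ge\E[\theta_t\cdot V_s]$ for all $s$, with equality at $s=t$. For $0<h<t$, consider
$$
\Delta_hf(t):=\frac{f(t+h)-2f(t)+f(t-h)}{h^2}-\beta\,\frac{f(t)-f(t-h)}h.
$$
The coefficients of $f(t\pm h)$ are positive, so $\Delta_hG(t)\ge\E[\theta_t\cdot\Delta_hV_t]$. By Lemma \ref{lem:pontryagin}, $\Delta_hV_t\to b_t+p_t$ in $L^1(\P)$ as $h\downarrow0$, locally uniformly in $t$. Together with \eqref{eq:repulsion}, this yields
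$$
\ddot G-\beta\dot G\ge D+2L\dot K
$$
in the sense of distributions on $(0,\infty)$.

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,\frac12]$ and $\zeta=1$ on $[1,\infty)$. For $T>2$, we test with $\eta(t):=\zeta(t)\zeta(T-t)$ and find
$$
\int_1^{T-1}D\,\d t\le\int_0^\infty G\,(\ddot\eta+\beta\dot\eta)\,\d t+2LK(0)\le C(\fs+\fs^2).
$$
As $D\le2\psi(0)\fs$ on $[0,1]$, the first claim follows.

For the second claim, let $B':=\{|Y'_t-z|\le R\}$. The factor $1-\theta_t\cdot\theta'_t$ lies in $[0,2]$ and has $\E'$-mean one. Hence
$$
\E'\big[(1-\theta_t\cdot\theta'_t)\one_{B'}\big]\ge1-2\cdot\tfrac38=\tfrac14.
$$
On $B'$ we have $\psi(Z_t)\ge\psi(|Y_t-z|+R)$. Restricting \eqref{eq:D} to $B'$ proves \eqref{eq:lower}.
\end{proof}

\subsection{The Discounted Case}\label{ssec:disc}

Let $\beta>0$. The radius $R$ in \eqref{eq:lower} may grow with time. It does no harm for agents who have already traveled farther than $R$, so we follow only those. Set
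$$
S_t:=|X_0|+\int_0^t|W_s|\,\d s\ \ge|Y_t|,\qquad H(r):=\int_0^r\psi(2s)\,\d s,
$$
and define
$$
\Lambda(t):=\min_{r\ge0}\Big\{\tfrac14H(r)+\E\big(H(S_t)-H(r)\big)^+\Big\}.
$$
The expression in braces is convex in the variable $H(r)$, with right derivative $\frac14-\P(S_t>r)$. The minimum is thus attained at
$$
R_t:=\min\{r\ge0:\P(S_t\le r)\ge\tfrac34\}.
$$
The function $\Lambda$ is Lipschitz, because $H$ is Lipschitz and $\E|W_t|\le\fs$.

We use $R_t$ as a competitor at time $t+h$. As $H$ is increasing and concave,
$$
\Lambda(t+h)-\Lambda(t)\le\E\big[\psi(2S_t)\,(S_{t+h}-S_t)\,\one_{\{S_{t+h}\ge R_t\}}\big].
$$
If $t$ is a Lebesgue point of $c$, then $(S_{t+h}-S_t)/h\to|W_t|$ in $L^1(\P)$ as $h\downarrow0$. The events decrease to $\{S_t\ge R_t\}$, on which $|Y_t|+R_t\le2S_t$. By \eqref{eq:lower} with $z=0$, for almost every $t$,
$$
\dot\Lambda(t)\le\E\big[\psi(|Y_t|+R_t)\,|W_t|\big]\le4D(t).
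$$
Now $\E H(S_t)\le4\Lambda(t)$ and $\Lambda(0)\le\E H(|X_0|)\le\psi(0)\fs$. Lemma \ref{lem:median} and monotone convergence give
\begin{equation}\label{eq:HS}
\E H(S_\infty)\le C(\fs+\fs^2).
\end{equation}
Since $\Psi_\beta(r)=2H(r/2)$,
$$
\Psi_\beta\Big(|Z_0|+\int_0^\infty|U_t|\,\d t\Big)\le\Psi_\beta(S_\infty+S'_\infty)\le2H(S_\infty)+2H(S'_\infty).
$$
This proves \eqref{eq:est-disc}. If $\Psi_\beta(\infty)=\infty$, then $H(\infty)=\infty$, and \eqref{eq:HS} implies
\begin{equation}\label{eq:length}
\int_0^\infty|W_t|\,\d t<\infty\qquad\text{a.s.}
\end{equation}

\subsection{The Undiscounted Case}\label{ssec:undisc}

Let $\beta=0$. We prove \eqref{eq:est-undisc}, and then \eqref{eq:length} when $\Psi_0(\infty)=\infty$.

\medskip\noindent
\emph{Step 1: $P$ varies slowly.} We have $\dot P=\frac12\E[\psi(Z)Z\cdot U]$. Monotonicity of $\psi$ gives $r^2\psi(r)\le2\Psi_0(r)$. Hence $|\dot P|\le2\sqrt{PF}$ by the Cauchy--Schwarz inequality. Since \eqref{eq:total} gives $\int_0^\infty tF\,\d t\le K(0)$,
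\begin{equation}\label{eq:slow}
\big|\sqrt{P(t)}-\sqrt{P(s)}\big|\le\int_s^t\sqrt{F(u)}\,\d u\le\sqrt{K(0)\log(t/s)},\qquad0<s\le t.
\end{equation}
In particular, $P(t)=O(\log t)$ as $t\to\infty$. As $K$ is nonincreasing, we also have
\begin{equation}\label{eq:I}
I(t)\le\tfrac12\fs^2(1+t^2),\qquad P(t)\le\psi(0)I(t).
\end{equation}

\noindent
\emph{Step 2: $P$ is bounded.} Let $f:=A+2F+\widetilde F$. By \eqref{eq:total}, $\int_0^\infty t|f|\,\d t\le(2+L)K(0)$. Therefore \eqref{eq:virial} gives constants $a_0,a_1$ such that, for almost every $t$,
$$
P(t)+4K(t)-\ddot I(t)=a_0+a_1t+\int_t^\infty(s-t)f(s)\,\d s.
$$
The last integral is bounded in absolute value by $C\fs^2$.

Fix a smooth probability density $\eta$ supported in $(1,2)$, with mean $\bar s$. For $T\ge1$, write $\langle h\rangle_T:=\int h(Ts)\eta(s)\,\d s$. By \eqref{eq:I},
$$
|\langle\ddot I\rangle_T|=T^{-2}\Big|\int I(Ts)\,\ddot\eta(s)\,\d s\Big|\le C\fs^2.
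$$
Consequently,
$$
|\langle P\rangle_T-a_0-a_1\bar sT|\le C\fs^2,\qquad T\ge1.
$$
The logarithmic bound on $P$ forces $a_1=0$. Taking $T=1$ and using \eqref{eq:I} gives $|a_0|\le C\fs^2$. Thus each interval $[T,2T]$ with $T\ge1$ contains a point where $P\le C\fs^2$, and \eqref{eq:slow} yields $P(T)\le C\fs^2$. For $T\le1$ this bound follows from \eqref{eq:I}. We have proved \eqref{eq:est-undisc}.

\medskip\noindent
\emph{Step 3: most agents remain in a fixed ball.} Assume now that $\Psi_0(\infty)=\infty$. By \eqref{eq:est-undisc}, the family $(Z_t)_{t\ge0}$ is tight. Choose $R\ge1$ such that $\P(|Z_t|\le R)\ge\frac78$ for all $t$. By Lemma \ref{lem:median}, choose $t_0$ such that
$$
\int_{t_0}^\infty D\,\d t\le\frac{\psi(4R)}{32}.
$$
Since $Z=Y-Y'$, Fubini's theorem provides $z\in\R^n$ with $\P(|Y_{t_0}-z|\le R)\ge\frac78$. Let
$$
\chi(x):=\min\big\{1,(2-|x-z|/R)^+\big\},\qquad m(t):=\E\chi(Y_t).
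$$
Then $m$ is Lipschitz and $m(t_0)\ge\frac78$. Whenever $m(t)\ge\frac58$, we may apply \eqref{eq:lower} with radius $2R$. At almost every such time,
$$
|\dot m(t)|\le\E\big[|W_t|\one_{\{|Y_t-z|\le2R\}}\big]\le\frac{4D(t)}{\psi(4R)}.
$$
Hence, after $t_0$, the function $m$ loses at most $\frac18$ before it reaches $\frac58$. It therefore never reaches this level, and
\begin{equation}\label{eq:trapped}
\P(|Y_t-z|\le2R)\ge m(t)\ge\tfrac34,\qquad t\ge t_0.
\end{equation}

\noindent
\emph{Step 4: finite length.} By \eqref{eq:trapped} and Lemma \ref{lem:median},
\begin{equation}\label{eq:weighted}
\int_{t_0}^\infty\psi(|Y_t-z|+2R)\,|W_t|\,\d t<\infty\qquad\text{a.s.}
\end{equation}
Thus $t\mapsto\int_0^{|Y_t-z|}\psi(r+2R)\,\d r$ has finite variation on $[t_0,\infty)$. As $\psi>0$, it follows that $|Y_t-z|$ converges almost surely in $[0,\infty]$. By independence and \eqref{eq:trapped},
$$
\tfrac34\,\P(|Y_t-z|>r+2R)\le\P(|Z_t|>r),\qquad t\ge t_0.
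$$
So $(Y_t)_{t\ge t_0}$ is tight, and the limit is almost surely finite. The weight in \eqref{eq:weighted} is then bounded away from zero along almost every path. This proves \eqref{eq:length}.

\subsection{Completion of the Proofs}

\begin{proof}[Proof of Theorem \ref{thm:estimates}]
Parts (a) and (b) have been established. If $\Psi_\beta(\infty)=\infty$, then \eqref{eq:length} is the first assertion of (c). It implies $\int_0^\infty|U_t|\,\d t<\infty$ almost surely. By \eqref{eq:total}, $\E\int_1^\infty|\alpha_t|^2\,\d t<\infty$, so $U$ is almost surely uniformly continuous. Hence $U_t\to0$ almost surely.

As $U_t$ is bounded in $L^2$, Jensen's inequality gives $\E|V_t|^r\le\E|U_t|^r\to0$ for $1\le r<2$. By Fubini's theorem, there is a deterministic path $v$ with $V_t-v_t\to0$ almost surely. Since $V_t\to0$ in probability, $v_t\to0$. This completes (c).

In the setting of (d), we have $F\ge\psi(\Delta)K$. By \eqref{eq:energy}, $\dot K$ is locally absolutely continuous and
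$$
\ddot K-\beta\dot K\ge F\ge\psi(\Delta)K\qquad\text{a.e.}
$$
For $\epsilon>0$, the function $h(t):=K(t)-K(0)e^{-\lambda t}-\epsilon e^{(\beta+\lambda)t}$ satisfies $\ddot h-\beta\dot h\ge\psi(\Delta)h$. It is negative at $t=0$ and for large $t$. On a maximal interval where $h>0$, the function $e^{-\beta t}\dot h$ would be nondecreasing. This is impossible, because $h$ vanishes at both endpoints. Hence $h\le0$, and we let $\epsilon\downarrow0$. The last assertion of (d) follows from (c), as there are finitely many pairs of players.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:critical} and Theorem \ref{thm:estimates}(c), condition (i) implies (ii) and (iv). By Proposition \ref{prop:existence}, (ii) implies (iii). If (i) fails, then Proposition \ref{prop:escape} below shows that (iii) and (iv) both fail.
\end{proof}

\section{Discussion and Special Cases}\label{sec:discussion}

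\subsection{The Cucker--Smale Rates}

The rates $\psi(r)=\kappa(1+r^2)^{-\rho}$, with $\kappa>0$ and $\rho\ge0$, satisfy Assumption \ref{asm:psi} with $L=3\rho$. The table shows whether flocking holds for all initial data. Its last two rows are given by Theorem \ref{thm:main}.
\begin{center}
\begin{tabular}{l|ccc}
&$\rho\le\frac12$&$\frac12<\rho\le1$&$\rho>1$\\[2pt]\hline
dynamical system&yes&no&no\\
game with $\beta>0$&yes&no&no\\
game with $\beta=0$&yes&yes&no
\end{tabular}
\end{center}
The analogy proposed in \cite{HS} thus predicts the correct threshold at every positive discount rate, far from the myopic regime of \cite{BC}. At $\beta=0$ the threshold jumps.

\subsection{Bounds Uniform in the Number of Players}

For $\beta>0$, Markov's inequality and \eqref{eq:est-disc} show that every $N$-player equilibrium satisfies
$$
\frac1{N^2}\,\#\Big\{(i,j):\sup_{t\ge0}|x^i_t-x^j_t|\ge r\Big\}\le\frac{C(\fs+\fs^2)}{\Psi_\beta(r)},\qquad r>0,
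$$
with $C$ independent of $N$ and $n$. Estimate \eqref{eq:est-disc} is also informative when $\psi$ is integrable. It then shows that \eqref{eq:flock} fails for a proportion of pairs at most $C(\fs+\fs^2)/\Psi_\beta(\infty)$.

\subsection{Limitations}

For a continuum of agents with compactly supported initial law, we do not prove that the diameter of the support stays bounded. We also do not prove that $V_t$ converges in $L^2$, except under the hypothesis of Theorem \ref{thm:estimates}(d). Both would require more than the $L^1$ bound \eqref{eq:repulsion} on the repulsion. Noisy dynamics and closed-loop $N$-player equilibria are not treated.

\section{Examples}\label{sec:examples}

\subsection{Two Escaping Flocks}

\begin{Prop}\label{prop:escape}
Suppose that $\Psi_\beta(\infty)<\infty$. Let $\mathbf e$ be a unit vector, and let
$$
u_0>\frac{\Psi_\beta(\infty)}{2\beta}\quad\text{if }\beta>0,\qquad\qquad u_0>\sqrt{\Psi_0(\infty)/2}\quad\text{if }\beta=0.
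$$
Then there is a population with $\mu_0=\frac12(\delta_{(0,u_0\mathbf e)}+\delta_{(0,-u_0\mathbf e)})$ that is a minimizer, an MFG equilibrium and a two-player equilibrium, and that does not flock.
\end{Prop}

\begin{proof}
\emph{Step 1: a two-body problem.} Over $z\in\Gamma$ with $z_0=0$ and $\dot z_0=u_0\mathbf e$, consider
$$
j(z):=\frac12\int_0^\infty e^{-\beta t}\big(|\ddot z_t|^2+\psi(2z_t)|\dot z_t|^2\big)\,\d t.
$$
A path that comes to rest at time one has finite cost. Sublevel sets of $j$ are relatively compact in $C^1([0,\infty);\R^n)$, and $j$ is lower semicontinuous, so a minimizer exists. Replacing $z_t$ by $\mathbf e\int_0^t|\dot z_s|\,\d s$ preserves the speed, does not increase $|\ddot z|$, and does not decrease $|z|$. We may therefore take a minimizer of the form $z_t=r_t\mathbf e$, with $u:=\dot r\ge0$. Let $X=\pm z$ with equal probabilities. Then $J(X)=j(z)$.

\medskip\noindent
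\emph{Step 2: optimality.} Let $\widetilde X$ be another population with initial law $\mu_0$. Let $X^+$ and $X^-$ be independent, with the conditional laws of $\widetilde X$ given the initial velocities $u_0\mathbf e$ and $-u_0\mathbf e$. We drop the interaction within each half and use the convexity of the square to obtain
$$
J(\widetilde X)\ge\E\,j\big(\tfrac12(X^+-X^-)\big)\ge j(z).
$$
So $X$ is a minimizer, and it is an MFG equilibrium by Proposition \ref{prop:existence}. In the two-player game, let $x^2=-z$. For any $x$ with the initial data of $z$, convexity gives
$$
J^1(x)+\frac12\int_0^\infty e^{-\beta t}|\ddot z_t|^2\,\d t\ge2j\big(\tfrac12(x+z)\big)\ge2j(z),
$$
with equality at $x=z$. By symmetry, $(z,-z)$ is a two-player equilibrium.

\medskip\noindent
\emph{Step 3: escape.} By Theorem \ref{thm:estimates}(a), $u_t$ decreases to a limit $u_\infty\ge0$. On $\{X=z\}$,
$$
b_t=\psi(2r_t)u_t\,\mathbf e,\qquad q_t=\psi'(2r_t)u_t^2\,\mathbf e,
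$$
so $p_t\cdot\mathbf e\le0$. Hence \eqref{eq:pontryagin} gives $\frac{\d}{\d t}(e^{-\beta t}\dot u)\le e^{-\beta t}\psi(2r)u$. As $e^{-\beta t}\dot u\in L^2(0,\infty)$, this function tends to zero along a sequence of times, and so
$$
-\dot u_t\le\int_t^\infty e^{-\beta(s-t)}\psi(2r_s)u_s\,\d s.
$$
If $\beta>0$, the right side is at most $\psi(2r_t)\dot r_t/\beta$. Integrating, we get $u_0-u_\infty\le\Psi_\beta(\infty)/(2\beta)$. If $\beta=0$, it is at most $\int_{r_t}^\infty\psi(2r)\,\d r$. We multiply by $u_t=\dot r_t$ and integrate to get
$$
\tfrac12(u_0^2-u_\infty^2)\le\int_0^\infty r\,\psi(2r)\,\d r=\tfrac14\Psi_0(\infty).
$$
In both cases $u_\infty>0$, so the two halves separate at a positive speed.
\end{proof}

\subsection{The Linear Quadratic Case}

This case provides a direct check of \eqref{eq:energy}. Let $\psi\equiv\kappa$ and $\E V_0=0$. Then \eqref{eq:pontryagin} reads $\ddot V-\beta\dot V=\kappa V$. Its admissible solution is $V_t=e^{-\lambda t}V_0$, where $\lambda>0$ and $\lambda^2+\beta\lambda=\kappa$. Thus $A=2\lambda^2K$ and $F=\kappa K$, and the right side of \eqref{eq:energy} equals
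$$
\Big(\frac{3\lambda^2+\kappa}{\beta+2\lambda}+\frac{\beta(\lambda^2+\kappa)}{(\beta+2\lambda)^2}\Big)K(t)=2\lambda K(t)=-\dot K(t).
$$

\section{Energy and Virial Identities}\label{sec:identities}

This section proves Proposition \ref{prop:identities}. We test \eqref{eq:EL} with the generators of a change of time and of a dilation in space, and then average over the agents. Fix $\eta\in C_c^\infty((0,T))$, let $M:=M_T$ be as in \eqref{eq:M}, and set $B_k:=\{M\le k\}$. By density, \eqref{eq:EL} holds for all $\xi\in H^2$ with compact support in $(0,\infty)$.

\subsection{Symmetrization}

The tested equations contain cubic terms, while we have only second moments. The next lemma allows us to symmetrize these terms nonetheless.

\begin{Lem}\label{lem:sym}
Let $h_t$ be a measurable function of $(t,X,X')$ such that, for $t\le T$,
$$
|h_t|\le C(M+M')|\alpha_t|+CM(M+M')^2.
$$
Let $h^*_t$ be obtained by exchanging $X$ and $X'$, and suppose that $\E\int_0^T|h_t+h^*_t|\,\d t<\infty$. Then, as $k\to\infty$,
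$$
\E[\one_{B_k}h_t]\ \longrightarrow\ \tfrac12\E[h_t+h^*_t]\qquad\text{in }L^1(0,T).
$$
\end{Lem}

\begin{proof}
The process $\one_{B_k}h$ is $\d t\otimes\d\P$-integrable. By symmetry,
$$
\E[\one_{B_k}h_t]=\tfrac12\E\big[\one_{B_k}\one_{B'_k}(h_t+h^*_t)\big]+\E\big[\one_{\{M\le k<M'\}}h_t\big].
$$
The first term has the stated limit. On $\{M\le M'\}$ we have $|h_t|\le C(M'|\alpha_t|+M(M')^2)$. This bound is integrable by independence, so the second term tends to zero by dominated convergence.
\end{proof}

\subsection{Change of Time}

By Lemma \ref{lem:pontryagin}, we may take $\xi=\eta V$ in \eqref{eq:EL}. We integrate the term $\eta\,\alpha\cdot\dot\alpha$ by parts and obtain, almost surely,
$$
\int_0^\infty e^{-\beta t}\Big[\ddot\eta\,\alpha\cdot V+\big(\tfrac32\dot\eta+\tfrac12\beta\eta\big)|\alpha|^2+\dot\eta\,b\cdot V+\eta\,\E'h\Big]\d t=0,
$$
where
$$
h:=\psi(Z)\,U\cdot\alpha+\tfrac12\,\nabla\psi(Z)\cdot V\,|U|^2,\qquad h+h^*=\frac{\d}{\d t}\Big(\tfrac12\psi(Z)|U|^2\Big).
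$$
We multiply by $\one_{B_k}$, take expectations and let $k\to\infty$. The first three terms are integrable, and $\E[\alpha\cdot V]=\dot K$, $\E[b\cdot V]=2F$.

The process $h$ obeys the growth bound of Lemma \ref{lem:sym}, but $h+h^*$ need not be integrable. We therefore use the decomposition in the proof of that lemma. Its second term tends to zero by the growth bound alone. In its first term we integrate by parts in time before passing to the limit:
\begin{align*}
\frac12\,\E\Big[\one_{B_k}\one_{B'_k}\int_0^\infty e^{-\beta t}\eta\,(h+h^*)\,\d t\Big]
&=\frac14\,\E\Big[\one_{B_k}\one_{B'_k}\int_0^\infty e^{-\beta t}(\beta\eta-\dot\eta)\,\psi(Z)|U|^2\,\d t\Big]\\
&\longrightarrow\int_0^\infty e^{-\beta t}(\beta\eta-\dot\eta)F\,\d t.
\end{align*}
Set
$$
g:=e^{-\beta t}\dot K,\qquad f_1:=e^{-\beta t}\big(\tfrac32A+F\big),\qquad f_2:=e^{-\beta t}\big(\tfrac12A+F\big).
$$
We have shown that $\int_0^\infty(\ddot\eta\,g+\dot\eta f_1+\beta\eta f_2)\,\d t=0$ for all test functions $\eta$. Both $f_1$ and $f_2$ are integrable by admissibility. Hence $g$ has a locally absolutely continuous version, and for some constant $a$,
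\begin{equation}\label{eq:gdot}
\dot g(t)=f_1(t)+\beta\int_t^\infty f_2(s)\,\d s+a.
\end{equation}
In particular, $K$ is of class $C^1$.

We claim that
\begin{equation}\label{eq:transversal}
\lim_{\tau\to\infty}\frac1\tau\int_\tau^{2\tau}|g|\,\d t=0.
\end{equation}
Indeed, $|\dot K|\le\sqrt{2KA}$ and $\sqrt{2K(t)}\le\sqrt{2K(0)}+\int_0^t\sqrt A\,\d s$. If $\beta>0$, Young's convolution inequality gives $e^{-\beta t/2}\sqrt K\in L^2(0,\infty)$, so $g$ is integrable. If $\beta=0$, then $A$ is integrable and $K(t)=O(t)$. The average in \eqref{eq:transversal} is then bounded by a multiple of $(\int_\tau^{2\tau}A\,\d t)^{1/2}$, which tends to zero.

By \eqref{eq:gdot}, $g(t)/t\to a$, so \eqref{eq:transversal} forces $a=0$. Then $g$ is nondecreasing, and its limit is zero by \eqref{eq:transversal} again. Integrating \eqref{eq:gdot} over $(t,\infty)$ gives
$$
-g(t)=\int_t^\infty\big[f_1(s)+\beta(s-t)f_2(s)\big]\,\d s,
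$$
which is \eqref{eq:energy}.

\subsection{Dilation in Space}

Let $\beta=0$ and take $\xi=\eta X$ in \eqref{eq:EL}. Almost surely,
$$
\int_0^\infty\Big[\ddot\eta\,\alpha\cdot X+\dot\eta\,(2\alpha\cdot V+b\cdot X)+\eta\,\big(|\alpha|^2+b\cdot V+\E'h\big)\Big]\d t=0,
$$
where now $h:=\frac12\nabla\psi(Z)\cdot X\,|U|^2$. Here $h+h^*=\frac12Z\cdot\nabla\psi(Z)|U|^2$ is bounded in absolute value by $\frac L2\psi(Z)|U|^2$. Lemma \ref{lem:sym} therefore gives $\E[\one_{B_k}h]\to\widetilde F$ in $L^1(0,T)$, and $|\widetilde F|\le LF$. The remaining terms are integrable, with
$$
\E[\alpha\cdot X]=\ddot I-2K,\qquad\E[b\cdot X]=\tfrac12\E[\psi(Z)Z\cdot U]=\dot P.
$$
We multiply by $\one_{B_k}$, take expectations and let $k\to\infty$ to arrive at
$$
\int_0^\infty\Big[\ddot\eta\,(\ddot I-2K)+\dot\eta\,(2\dot K+\dot P)+\eta\,(A+2F+\widetilde F)\Big]\d t=0.
$$
An integration by parts in the middle term gives \eqref{eq:virial}. This completes the proof of Proposition \ref{prop:identities}.\hfill$\Box$

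\appendix

\section{Existence of Equilibria}\label{app:existence}

The following result is of a standard type, see \cite{HS,MPS,SS}. We include a proof that covers the undiscounted infinite horizon. As in \cite{HS}, it changes the control of a small fraction of the population.

\begin{Prop}\label{prop:existence}
For every $\mu_0\in\sP_2(\R^{2n})$, a minimizer exists, and every minimizer is an MFG equilibrium. An $N$-player equilibrium exists for all initial data.
\end{Prop}

\begin{proof}
On $C^1([0,\infty);\R^n)$, define
$$
k(x):=\frac12\int_0^\infty e^{-\beta t}|\ddot x_t|^2\,\d t,\qquad
\phi(x,z):=\frac12\int_0^\infty e^{-\beta t}\psi(x_t-z_t)|\dot x_t-\dot z_t|^2\,\d t,
$$
with $k=\infty$ outside $\Gamma$. Both are nonnegative and lower semicontinuous. In terms of the law $Q$ of a population,
$$
J(Q)=\int k\,\d Q+\frac12\iint\phi\,\d Q\,\d Q,\qquad J_g(x):=J_g(x,\mu)=k(x)+\int\phi(x,z)\,Q(\d z).
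$$
The choice $V_t=(1-t)^+V_0$ has finite cost. The sets $\{x:k(x)+|x_0|+|\dot x_0|\le c\}$ are compact, so minimizing sequences are tight. By lower semicontinuity, a minimizer exists.

Let $Q$ be the law of any minimizer. Suppose that $J_g(\tilde x)<J_g(x)$ for some $x$ in the support of $Q$ and some $\tilde x$ with the same initial data. Let $\zeta$ be smooth, equal to one near zero and to zero on $[1,\infty)$. Define
$$
(\mathcal Tz)_t:=\tilde x_t+\zeta(t)\big(z_0-x_0+t(\dot z_0-\dot x_0)\big).
$$
Then $\mathcal Tz$ has the initial data of $z$ and equals $\tilde x$ after time one. Moreover, $J_g(\mathcal Tz)\to J_g(\tilde x)$ as $z\to x$. Since $J_g$ is lower semicontinuous, there are $\gamma>0$ and a neighborhood $O$ of $x$ such that $J_g\circ\mathcal T\le J_g-\gamma$ on $O$. Shrinking $O$, we may assume that $J_g(\mathcal Tz)$ and $\phi(\mathcal Tz,\mathcal T\bar z)$ are bounded for $z,\bar z\in O$.

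Let $\nu:=\mathcal T_\sharp(Q|_O)-Q|_O$. For $\delta\in(0,1)$, the probability measure $Q+\delta\nu$ has initial law $\mu_0$, and
$$
J(Q+\delta\nu)=J(Q)+\delta\int J_g\,\d\nu+\frac{\delta^2}2\iint\phi\,\d\nu\,\d\nu.
$$
All the integrals converge absolutely, and $\int J_g\,\d\nu\le-\gamma Q(O)<0$. For small $\delta$ this contradicts minimality. Hence $Q$ is the law of an MFG equilibrium.

Finally, the same compactness gives a minimizer of $J$ over $N$-tuples with prescribed initial data. A change of $x^i$ alone changes $NJ$ and $J^i$ by the same amount. This minimizer is therefore an $N$-player equilibrium.
\end{proof}

\end{document}
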